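# Cone Constrained PCA Beyond the First Eigenvector

Claude

*Autonomous unpublished manuscript*

**Abstract.** A convex cone constraint reduces the sample size needed to estimate the leading eigenvector of a $p\times p$ covariance matrix from $p$ to the statistical dimension $\delta$ of the cone. We determine what the constraint achieves for the other eigenvectors. The data are sub-Gaussian with bounded covariance, and in this summary the eigengaps and the accuracy are constants. If the top $r$ eigenvectors lie in the cone and have separated eigenvalues, a polynomial-time algorithm estimates all of them from $O(\delta\log\delta)$ samples, without a warm start or deflation. If only the target lies in the cone, and its eigenvalue is roughly located, then $O(\sqrt{p\delta}\log\delta)$ samples suffice in polynomial time at any position in the spectrum. In the worst case over cones, an algorithm that accesses the cone through at most $e^{c\delta}$ projections needs order $\sqrt{p\delta}$ samples already for the second eigenvector, although $O(\delta+\sqrt p)$ suffice with unlimited computation. Under the usual hardness conjecture for sparse PCA, this gap also occurs for an explicit polyhedral cone.

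***Keywords—*** Principal component analysis; Convex cone; Interior eigenvector; Statistical dimension; Statistical–computational gap.

## 1 Introduction

When variables outnumber observations, principal components can in general be estimated only under structural assumptions. Sparsity is the standard one, but efficient algorithms for sparse PCA appear to need quadratically more samples than exhaustive search (Berthet and Rigollet, 2013). Deshpande et al. (2014) and Yi and Neykov (2020) studied convex cones, such as the monotone cone, as a tractable alternative. They showed that a suitably initialized projected power iteration estimates the *first* eigenvector at a rate governed by the size of the cone.

PCA is rarely used with a single component, and shape information often concerns a later one, such as a monotone slope that follows an overall level. Yi and Neykov asked whether their method extends to several eigenvectors. The obstacle is that subtracting an estimated component moves the next eigenvector out of the cone.

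This paper settles the sample complexity of the problem, up to a logarithmic factor, for constant gaps and accuracy. The table gives the worst case over cones of statistical dimension $\delta$, when $j$ and $\delta$ are at most a small multiple of $p$.

| Target | Unlimited computation | Polynomial time with a projection oracle |
|---|---|---|
| Top $r$ eigenvectors, all in the cone, with separated eigenvalues | $\delta$ | $\delta$ |
| The $j$-th eigenvector, $j\ge2$, with the others arbitrary and its eigenvalue roughly located | $\delta+\sqrt{p\,(j\wedge\delta)}$ | $\sqrt{p\delta}$ |
| Span of the top two eigenvectors, both in the cone, with equal eigenvalues | $\delta$ | $p$ |

The upper bounds in the last column lose at most a factor $\log\delta$. The lower bounds hold against $e^{c\delta}$ projections, so they exclude polynomial time when $\delta/\log p\to\infty$.

The first row answers the question of Yi and Neykov. We also obtain the optimal dependence on the eigengap and their adaptive error rate, again up to the logarithm. The second row shows that convexity does not by itself make PCA easy: one unconstrained eigenvector above the target opens a computational gap. The third row shows that an efficient method needs a gap *inside* the target subspace, which is statistically irrelevant.

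The algorithms rest on one observation. Once the eigenvalue $\lambda$ is fixed, the target $x$ solves the convex system $(\lambda-\Sigma)x=0$, $x\in K$. Adding $(\lambda-\Sigma)q$ to an iterate does not change its inner product with $x$, and projecting onto $K$ cannot decrease that inner product. We may therefore choose $q$ solely to shrink the iterate.

### 1.1 Related Work

The guarantee of Yi and Neykov (2020) requires a starting vector whose overlap with the target exceeds the ratio of cone-restricted noise to eigengap. Their covering argument supplies one at the cost of $e^{O(\delta)}$ restarts. Montanari and Richard (2016) give sharp asymptotics for one non-negative spike. Cai et al. (2021) obtain minimax rates for constrained principal subspaces in spiked models, using estimators that are generally intractable. Wang et al. (2023) study algorithms and barriers for one spike in a union of subspaces. For sparse PCA with general covariance, Kumar et al. (2026) remove the warm start by using restarts and fresh batches. They also show that deflation can destroy sparsity.

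Several of our tools come from elsewhere. Shrinking a random vector while preserving its overlap with an unknown solution is the idea behind the modified perceptron of Blum et al. (1998). Fresh noise at each step is used as in Hardt and Price (2014), and our residual is in the spirit of the Dantzig selector (Candès and Tao, 2007). The shrinking balls of Algorithm 2 follow Neykov (2023). Squaring a shifted matrix is the folded spectrum method (Wang and Zunger, 1994). Geometric means of two dimensions arise in one-sided singular subspace estimation (Cai and Zhang, 2018). Hiding a point inside a round body is a classical device in oracle lower bounds for convex geometry.

### 1.2 Organization

Section 2 formulates the problem. Section 3 treats unlimited computation, and Section 4 gives the efficient algorithms. Section 5 contains the computational lower bounds and examples, and Section 6 lists remaining questions. Longer proofs are in the appendices.

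## 2 Notation and Preliminary

### 2.1 Problem Formulation

We observe $n$ independent copies of a centered vector $X\in\mathbb R^p$ with covariance $\Sigma$. Throughout,
$$\|\Sigma\|_{op}\le1,\qquad \|a^\top X\|_{\psi_2}\le2\|a\|\quad\text{for all }a.$$
Let $\lambda_1\ge\dots\ge\lambda_p$ be the eigenvalues, with orthonormal eigenvectors $x_1,\dots,x_p$, and put $\lambda_{p+1}=-\infty$. The target $x=x_j$ lies in a closed convex cone $K$. Its eigenvalue $\lambda=\lambda_j$ is at distance at least $\gamma\in(0,1]$ from all the others. The loss is
$$\ell(v,x)=\|v-x\|\wedge\|v+x\|.$$
To indicate which eigenvector is wanted, the user supplies $\gamma$ and a number $\theta_0\in[0,1]$ with $|\theta_0-\lambda|\le\gamma/4$. Corollary 4.1 does not need $\theta_0$.

Information about the preceding eigenvectors is expressed by an **envelope**. This is a compact, convex, symmetric set $Q$ of radius at most 2 that contains every unit vector of $\operatorname{span}(x_1,\dots,x_{j-1})$. The unit ball is always an envelope, and $\{0\}$ is one when $j=1$.

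Algorithms access $K$ through the projection $\Pi_K$, and $Q$ through linear maximization. *Polynomial time* means that the number of oracle calls and arithmetic operations is polynomial in $n$, $p$, the largest norm of an observation, and the inverse failure probability.

### 2.2 Notation

Let $\mathbb B$ be the unit ball, $K_1=K\cap\mathbb B$, and $g\sim N(0,I_p)$. The Gaussian width is $w(S)=\mathbb E\sup_{a\in S}a^\top g$. The statistical dimension $\delta(K)=\mathbb E\|\Pi_Kg\|^2$ satisfies $w(K_1)^2\le\delta(K)\le w(K_1)^2+1$. It is at least $1/2$ because $K$ contains a ray. We write $\delta_x$ for the statistical dimension of the closed tangent cone of $K$ at $x$.

Moreau's decomposition gives, for every $z$,
$$\|\Pi_Kz\|=\max_{a\in K_1}a^\top z,\qquad x^\top\Pi_Kz\ge x^\top z.\tag{1}$$
For a symmetric compact set $D$, put $|z|_D=\max_{q\in D}q^\top z$. Let $v_\perp$ be the component of $v$ orthogonal to $x$. Unit vectors satisfy $\|v_\perp\|\le\ell(v,x)\le\sqrt2\|v_\perp\|$.

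We abbreviate $\theta I-A$ to $\theta-A$, and write $|M|=(M^2)^{1/2}$ for symmetric $M$. The constants $c,C$ and those implicit in $\lesssim$ are absolute. All lower bounds use the gap $\gamma_0=1/1600$.

### 2.3 The Noise Matrix

A *batch* is the matrix $A=m^{-1}\sum X_iX_i^\top$ formed from $m$ observations. Different batches use disjoint observations. We write $E=A-\Sigma$, with matching subscripts. The next lemma is Theorem 1.13 of Mendelson (2016), specialized to sub-Gaussian linear functionals using the majorizing measure theorem.

**Lemma 2.1 (Bilinear Deviation).** Let $S,S'\subset\mathbb B$ and $s,s'\ge u\ge1$, with $w(S)^2\le s$ and $w(S')^2\le s'$. For an absolute constant $C_1\ge1$, with probability at least $1-e^{-u}$,
$$\sup_{a\in S,\,b\in S'}|a^\top Eb|\le C_1\left(\sqrt{\frac sm}+\sqrt{\frac{s'}m}+\frac{\sqrt{ss'}}m\right).$$

## 3 The Idealized Estimator

A constrained Rayleigh quotient does not identify a non-leading eigenvector. We instead score a unit vector with two batches $A,A'$:
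$$\phi(v)=\langle(\theta_0-A)v,\ (\theta_0-A')v\rangle.\tag{2}$$
This is unbiased for $\|(\theta_0-\Sigma)v\|^2$, which is minimized at $\pm x$. The idealized estimator screens the cone with a third batch, takes a net of the surviving vectors, and minimizes $\phi$ over the net. Appendix B gives the details.

**Theorem 3.1 (Statistical Sample Complexity).**

(a) For every cone $K$, with $\delta=\delta(K)$, and every $\varepsilon\in(0,1)$, the idealized estimator has loss at most $\varepsilon$ with probability at least $0.9$ if
$$n\ge C_{\gamma,\varepsilon}\left(\delta+\sqrt{p\,(j\wedge\delta)}\right).$$

(b) Let $K$ be a subspace of dimension $\delta\ge2$, let $j\ge2$, and let $p\ge C(\delta+j)$. Suppose an estimator has loss at most $1/10$ with probability at least $1/2$ on all Gaussian instances with gap $\gamma_0$. Then $n\ge c(\delta+\sqrt{p\,(j\wedge\delta)})$, even if $\lambda$ is known.

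## 4 Cone Projected Residual Iterations

### 4.1 Algorithms

A *random start* is $\Pi_Kg/\|\Pi_Kg\|$, drawn independently of the data. Any run that would normalize the zero vector is discarded.

The first two algorithms use an envelope $Q$. Fix a failure probability $\alpha\in(0,1/2]$ and a number
$$k\ge\delta(K)+w(Q)^2+2\log(1/\alpha)+20.\tag{3}$$
Set $u=\log(100k/\alpha)$, so that $4\le u\le k$, and set $T=\lceil\log_2(4\sqrt k)\rceil$. Form batches $A_0,\dots,A_T$ of size $m=\lfloor n/(T+1)\rfloor$. Finally, put
$$\eta=3C_1\sqrt{k/m},\qquad \tau=\frac1{12\eta},\qquad D=\tfrac1{10}\,(3K_1-3K_1+2Q).$$
Then $D\subset\mathbb B$ and $w(D)^2\le k$.

> **Algorithm 1 (Search).** Input: a trial eigenvalue $\theta$ and a unit vector $h_0$. For $t=0,\dots,T-1$:
>
> 1. Find $v_t\in K_1$ and $q_t\in D$ such that
> $$\|\Pi_K(h_t-\tau(\theta-A_0)q_t)\|\le h_t^\top v_t-\tau|(\theta-A_0)v_t|_D+\tfrac1{12}.$$
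> 2. If $h_t^\top v_t>\tau|(\theta-A_0)v_t|_D$, return $v_t/\|v_t\|$.
> 3. Otherwise let $h_{t+1}$ be the normalization of $\Pi_K(h_t-\tau(\theta-A_{t+1})q_t)$.

By (1), Step 1 asks for an approximate saddle point of $\langle h_t-\tau(\theta-A_0)q,v\rangle$ on $K_1\times D$. This is a convex problem.

> **Algorithm 2 (Refinement).** Input: $\theta$ and a unit vector $v^0\in K$. For $i=0,\dots,\lceil\log_2m\rceil$:
>
> 1. Set $\rho_i=2^{-i-2}$, $S_i=(K\cup-K)\cap(v^i+\rho_i\mathbb B)$, and $D_i=S_i-S_i+4\rho_iQ$.
> 2. Minimize $|(\theta-A_0)v|_{D_i}$ over $v\in S_i$ to accuracy $\rho_i\eta$, and set $v^{i+1}=v/\|v\|$.
>
> Return the last iterate.

The third algorithm needs no information about the other eigenvectors. Its parameters are specified in Appendix D.

> **Algorithm 3 (Folded Iteration).** From each of several random starts $v_0$, iterate
> $$v_{t+1}\propto\Pi_K\big(v_t-(\theta_0-A_t')(\theta_0-A_t)v_t\big),\qquad\|v_{t+1}\|=1.$$
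> Each step uses a fresh pair of batches, shared by all runs. Return the iterate with the smallest score (2), computed from one further pair.

### 4.2 Convergence

When $m\ge k$, Lemma 2.1 shows that each batch satisfies
$$\sup_{q\in D,\,v\in K_1}|q^\top Ev|\le\eta\tag{4}$$
with probability at least $1-e^{-k}$.

**Proposition 4.1 (Termination of Algorithm 1).** Suppose $m\ge k$ and $|\theta-\lambda|\le\eta/\sqrt k$. Let $h_0$ be a fixed unit vector with $x^\top h_0\ge\frac13\sqrt{u/k}$. Then Algorithm 1 returns a vector with probability at least $1-(2T+1)e^{-u}$.

*Proof.* The vector $q_t$ is independent of $A_{t+1}$. By Lemma 2.1, with the stated probability all batches satisfy (4), and $|x^\top E_{t+1}q_t|\le\eta\sqrt{u/k}$ in every round.

Suppose round $t$ does not return, and let $z=h_t-\tau(\theta-A_{t+1})q_t$. The right side of Step 1 is then at most $1/12$. By (1) and (4),
$$\|\Pi_Kz\|\le\tfrac1{12}+2\tau\eta=\tfrac14.$$
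Since $x$ is an eigenvector lying in $K$,
$$x^\top\Pi_Kz\ge x^\top h_t-\tau|\theta-\lambda|-\tau|x^\top E_{t+1}q_t|\ge x^\top h_t-\tfrac16\sqrt{u/k}.$$
By induction, the last expression is at least $x^\top h_t/2$, and $x^\top h_{t+1}\ge2x^\top h_t$. If no round returns, then $x^\top h_T\ge2^T/(3\sqrt k)>1$, which is impossible. ∎

The next lemma shows that any returned vector is accurate, whichever run produced it.

**Lemma 4.1 (Certificate).** Suppose $E_0$ satisfies (4). Every vector $v$ returned by Algorithm 1 with $\theta\ge\lambda_{j+1}$ satisfies $v^\top|\theta-\Sigma|v\le130\eta$.

*Proof.* Step 2 gives $|(\theta-A_0)v|_D\le1/\tau$, so $|(\theta-\Sigma)v|_D\le13\eta$. Let $P$ project onto the eigenvectors with eigenvalue above $\theta$. Then $Pv=y+ax$ with $y\in Q$ and $|a|\le1$, so $(v-2Pv)/10\in D$. Finally,
$$(v-2Pv)^\top(\theta-\Sigma)v=v^\top|\theta-\Sigma|v.\qquad∎$$

This argument uses only the existence of a test vector in $D$. The preceding eigenvectors are never estimated, so errors do not propagate from one component to the next.

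### 4.3 Upper Bound

**Theorem 4.1 (Preceding Eigenvectors in an Envelope).** Let $Q$ be an envelope, let $k$ satisfy (3), and suppose $n\ge Ck\log k/\gamma^2$. Algorithm 1, run on a grid of trial eigenvalues from random starts and followed by Algorithm 2, takes polynomial time. With probability at least $1-\alpha$, its output satisfies
$$\ell(\hat v,x)\lesssim\left(\frac{k\log k}{n\gamma^2}\right)^{1/4}\wedge\sqrt{\frac{(\delta_x+k)\log k}{n\gamma^2}}.\tag{5}$$

The two terms correspond to the global and tangent cone rates of Yi and Neykov for the first eigenvector.

**Corollary 4.1 (Several Eigenvectors).** Suppose $x_1,\dots,x_r\in K$ and $\lambda_i-\lambda_{i+1}\ge\gamma$ for all $i\le r$. Let $k=C(\delta(K)+\log(1/\alpha))$ and $n\ge Ck\log k/\gamma^2$. Without being given the location of any eigenvalue, a polynomial-time algorithm attains (5) for all of $x_1,\dots,x_r$ simultaneously, with probability at least $1-\alpha$.

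**Theorem 4.2 (Arbitrary Other Eigenvectors).** Let $\varepsilon\in(0,1)$, $\alpha\in(0,1/2]$, $\kappa=\gamma\varepsilon$, and $k\ge\delta(K)+C\log(1/(\alpha\kappa))$. Suppose
$$n\ge C\left(\kappa^{-6}k+\kappa^{-4}\sqrt{pk}\right)\log k.$$
Then, for any position $j$, Algorithm 3 runs in polynomial time and has loss at most $\varepsilon$ with probability at least $1-\alpha$.

## 5 Computational Limits of Cone Constrained Eigenvector Estimation

### 5.1 Lower Bound

**Theorem 5.1 (Oracle Lower Bounds).** Let $C\le\delta\le d\le p$. Consider a randomized algorithm that knows the spectrum, makes at most $e^{c\delta}$ oracle calls, and is otherwise computationally unrestricted.

(a) Suppose it estimates $x_2$ with loss at most $1/2$, with probability at least $1/2$, on every Gaussian instance with $x_2\in K$, gap $\gamma_0$, $\delta(K)\le\delta$, and an envelope satisfying $w(Q)^2\le d$. Then
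$$n\ge c\left(d\wedge\sqrt{p\delta}\right).$$
In particular, $n\ge c\sqrt{p\delta}$ is necessary when nothing is known about $x_1$.

(b) Fix $\omega\in[0,\gamma_0]$. Consider Gaussian instances with $x_1,x_2\in K$, $\delta(K)\le\delta$, $\lambda_1-\lambda_2=\omega$, and $\lambda_2-\lambda_3\ge\gamma_0$. Suppose that on each of them, with probability at least $1/2$, the algorithm returns a rank two orthogonal projector within $1/2$ in operator norm of the projector onto $\operatorname{span}(x_1,x_2)$. Then
$$n\ge c\left(\frac{\delta}{\omega^2}\wedge p\right).$$

For every envelope size $d\ge\delta$, part (a) matches the better of Theorems 4.1 and 4.2 up to a logarithm. It extends to every $2\le j\le p/2$ by appending $j-2$ independent coordinates of larger variance.

Part (b) matches the better of Corollary 4.1 and ordinary PCA, up to a logarithm. With unlimited computation, $O(\delta)$ samples suffice for every $\omega$. To see this, maximize $v^\top Av+v'^\top Av'$ over orthonormal pairs in $K$. If $\hat P$ is the resulting projector and $P$ the true one, Lemma 2.1 gives, with probability at least $0.9$ when $n\ge\delta$,
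$$\tfrac{\gamma_0}2\|\hat P-P\|_F^2\le\operatorname{tr}\Sigma(P-\hat P)\lesssim\sqrt{\delta/n}.$$
The lower bounds of order $\delta$ in the table are the classical ones for a subspace constraint (Cai et al., 2021).

### 5.2 Examples

Gaps, accuracy and confidence are constants in these examples.

#### 5.2.1 Monotone Cone

Here $\delta(K)\asymp\log p$ (Amelunxen et al., 2014). If the first two eigenvectors are monotone, $O(\log p\,\log\log p)$ samples suffice for both. A monotone eigenvector whose eigenvalue is roughly located can be estimated from $O(\sqrt{p\log p}\,\log\log p)$ samples, whatever the other eigenvectors are.

#### 5.2.2 Sparse Preceding Eigenvectors

Suppose $x_1,\dots,x_{j-1}$ are supported on a common unknown set of $s$ coordinates. Then $Q=\{q\in\mathbb B:\|q\|_1\le\sqrt s\}$ is an envelope with $w(Q)^2\lesssim s\log p$. Theorem 4.1 estimates $x_j$ from $\delta(K)+s\log p$ samples, up to a logarithm. This can be far below the $s^2$ samples believed necessary to estimate the preceding eigenvectors efficiently.

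#### 5.2.3 An Explicit Polyhedral Cone

The cones in Theorem 5.1 are hidden behind an oracle. We now consider the fully known cone
$$K^{(s)}=\{(t,z,0)\in\mathbb R\times\mathbb R^N\times\mathbb R^N:\ \|z\|_1\le\sqrt s\,t\}.$$
Its unit vectors have $t\le1$ and $\|z\|_1\le\sqrt s$, so $\delta(K^{(s)})\lesssim s\log N$.

**Proposition 5.1 (Reduction from Sparse PCA).** Let $N\ge100s$ and $n\le N/s$. Suppose an algorithm estimates $x_2\in K^{(s)}$ from $n$ samples, with loss at most $1/10$ and probability at least $1/2$, on all Gaussian instances with gap $\gamma_0$. Consider $n$ samples from
$$N\Big(0,\ I_N+\frac1{400s}\mathbf 1_S\mathbf 1_S^\top\Big),\qquad|S|=2s+1.$$
Using $30N$ calls to the algorithm and polynomial additional time, one can list $30N$ sets. With probability at least $1/3$, one of them differs from an $s$-element subset of $S$ in at most $s/10$ elements.

Take $N=s^3$. Partial support recovery of this kind is conjectured to be impossible in polynomial time when $n\le s^{2-c}$ for fixed $c>0$. Evidence comes from planted clique reductions for related parameter ranges (Berthet and Rigollet, 2013; Brennan and Bresler, 2019) and from low-degree bounds (Ding et al., 2024).

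Under this conjecture, Proposition 5.1 and Theorem 4.2 place the polynomial-time sample complexity of $x_2\in K^{(s)}$ at $p^{2/3+o(1)}$. Theorem 3.1 needs only $O(p^{1/2})$ samples.

## 6 Discussion

Three questions remain. First, the logarithm in our upper bounds comes from using fresh batches, and we do not know whether it is necessary. Second, we have not optimized the powers of $\gamma$ and $\varepsilon$ in Theorem 4.2. Third, our lower bounds are worst case over cones. It would be useful to know which geometric property of a given cone decides whether its second eigenvector has a computational gap.

## Appendix A. Preliminary Results

**Lemma A.1 (Random Starts).** Let $\delta(K)\le k$ and $4\le u\le k$. Call a start $h$ *good* if $x^\top h\ge\frac13\sqrt{u/k}$. Among $\lceil2ue^u\rceil$ random starts, one is good with probability at least $1-e^{-u}$.

*Proof.* By (1), it suffices that $x^\top g\ge\sqrt u$ and $\|\Pi_Kg\|\le3\sqrt k$. The first event has probability at least $e^{-u}$. The second fails with probability at most $e^{-2k}$ by Gaussian concentration. Each start is therefore good with probability at least $e^{-u}/2$. ∎

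For the rest of this appendix and in Appendices B and D, let $B=\theta_0-\Sigma$, so that $\|B\|_{op}\le1$. For unit $v$, define the excess score $e(v)=\|Bv\|^2-(\theta_0-\lambda)^2$. All eigenvalues other than $\lambda$ are at least $3\gamma/4$ from $\theta_0$. Hence
$$\tfrac14\gamma^2\ell(v,x)^2\le\tfrac12\gamma^2\|v_\perp\|^2\le e(v)\le\|v_\perp\|^2.\tag{6}$$

**Lemma A.2 (Product of Two Batches).** Fix a unit vector $v$, and put
$$\Delta=B^2v-(\theta_0-A')(\theta_0-A)v,\qquad\sigma=C\,\frac{1+\sqrt{p/m}}{\sqrt m}.$$
If $S\subset\mathbb B$ and $1\vee w(S)^2\le u\le m$, then $\sup_{a\in S}|a^\top\Delta|\le\sigma\sqrt u$ with probability at least $1-3e^{-u}$. Taking $S=\{v\}$ gives the same bound for $|\phi(v)-\|Bv\|^2|$.

*Proof.* We have $\Delta=BEv+E'z$, where $z=(B-E)v$. Apply Lemma 2.1 three times.

1. The sets $\{v\}$ and $\mathbb B$ give $\|z\|\lesssim1+\sqrt{p/m}$.
2. The Sudakov–Fernique inequality gives $w(BS)\le w(S)$, so $\sup_{a\in S}|a^\top BEv|\lesssim\sqrt{u/m}$.
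3. Conditionally on $A$, we have $\sup_{a\in S}|a^\top E'z|\lesssim\|z\|\sqrt{u/m}$. ∎

**Solving the convex problems.** The projection of $z$ onto $K_1$ is $\Pi_Kz/(1\vee\|\Pi_Kz\|)$, and linear maximization over $D$ takes three oracle calls. In Step 1 of Algorithm 1, run projected online gradient ascent in $v$ against best responses $q$. The averages attain the required accuracy after $O((1+\tau\|\theta-A_0\|_{op})^2)$ steps.

In Algorithm 2, $S_i$ is a union of at most two convex sets. By Lagrange duality, the projection of $z$ onto a nonempty set $K\cap(v+\rho\mathbb B)$ equals $\Pi_K(v+t(z-v))$ for some $t\in[0,1]$. Bisection in $t$ gives a feasible approximation of any desired accuracy. Projecting a large multiple of $z$ gives approximate linear maximization. The projected subgradient method on each of the two pieces therefore performs Step 2 in polynomial time.

## Appendix B. Proof of Theorem 3.1

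### B.1 Upper Bound

Use three batches $A_0,A,A'$ of size $m=\lfloor n/3\rfloor$. Put $\beta=\gamma^2\varepsilon^2/8$ and $\eta'=\gamma\beta/48$. Let $\Theta$ be a minimal $\eta'$-net of $[\theta_0-\gamma/4,\theta_0+\gamma/4]\cap[0,1]$. For $\theta\in\Theta$, define
$$S_\theta=\Big\{v\in K:\ \|v\|=1,\ \sup_{q\in K_1}|q^\top(\theta-A_0)v|\le2\eta'\Big\}.$$
Take a maximal $\sqrt\beta$-separated subset of each $S_\theta$, and let $\mathcal N$ be their union. The estimator minimizes $\phi$ over $\mathcal N$.

If $m\ge C_{\gamma,\varepsilon}\delta$, then $\sup_{a,b\in K_1}|a^\top E_0b|\le\eta'$ with probability at least $0.95$. Work on this event. Some $S_\theta$ contains $x$, so by (6) some $v\in\mathcal N$ has $e(v)\le\beta$.

We next bound the size of $\mathcal N$. Let $P$ project onto $\operatorname{span}(x_1,\dots,x_j)$. For $v,v'\in S_\theta$ and $z=v-v'$, expanding the quadratic form into four terms gives
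$$12\eta'\ge z^\top(\theta-\Sigma)z\ge\tfrac\gamma2\|z\|^2-2\|Pz\|^2.$$
Thus $\|z\|^2\ge\beta$ implies $\|Pz\|^2\ge\gamma\beta/8$. A volume bound in $\mathbb R^j$ yields $\log|\mathcal N|\le C_{\gamma,\varepsilon}j$. Sudakov's inequality also yields $\log|\mathcal N|\le C_{\gamma,\varepsilon}\delta$.

Apply Lemma A.2 to each point of $\mathcal N$ with $u=\log(60|\mathcal N|)$. The assumed sample size gives $u\le m$ and $\sigma\sqrt u\le\beta/2$. With conditional probability at least $0.95$, the minimizer has $e(\hat v)\le2\beta$. By (6), its loss is at most $\varepsilon$. ∎

### B.2 Lower Bound

Suppose $x$ is uniform on the unit sphere of an $l$-dimensional subspace. Its squared distance from a fixed line in that subspace has law $\mathrm{Beta}(\frac{l-1}2,\frac12)$. This law stochastically dominates $\mathrm{Beta}(\frac{l-1}2,1)$, so a fixed vector has loss at most $1/10$ with probability at most $10^{-(l-1)}$. If $\mathcal I$ is the mutual information between $x$ and the data, Fano's inequality gives
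$$\mathbb P\big(\ell(\hat v,x)\le\tfrac1{10}\big)\le\frac{\mathcal I+\log2}{(l-1)\log10}.\tag{7}$$
The right side is below $0.48$ when $\mathcal I\le0.4(l-1)$. The covariances constructed below are divided by 13 to meet our normalization.

**The term $\delta$.** Draw $x$ from the sphere of $K$ and use covariance $I+xx^\top$. Raise the variance of $j-1$ coordinates orthogonal to $K$ to 3. Comparing with the model without the spike gives $\mathcal I\le n$, so (7) forces $n\gtrsim\delta$.

**The term $\sqrt{pl}$, where $l=j\wedge\delta$.** Draw $x$ from the sphere of an $l$-dimensional subspace of $K$, and let the coordinates in this subspace be $U\sim N(0,2I_l)$. Give the other coordinates in $K$ variance 1, and give $j-l$ coordinates orthogonal to $K$ variance 3, all independently. On the remaining $p'\ge p/2$ coordinates, put
$$V=Z+F(I-xx^\top)U.$$
Here $Z$ is standard Gaussian. The $p'\times l$ matrix $F$ has independent $N(0,1/p')$ entries and is common to all observations.

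With probability at least $0.99$, the $l-1$ singular values of $F$ on $x^\perp$ lie in $[1/2,2]$. Each singular value $t$ contributes the block
$$\begin{pmatrix}0&2t\\2t&2t^2-1\end{pmatrix}$$
to $\Sigma-2I$. This block has determinant at most $-1$ and norm at most 11. Its eigenvalues therefore have opposite signs and modulus at least $1/11$. It follows that $x$ is the $j$-th eigenvector, with eigenvalue 2 and gap at least $1/11$, and that $\|\Sigma\|_{op}\le13$.

Stack the observations into matrices $\mathbf U$ and $\mathbf V$. The law of $\mathbf U$ does not depend on $x$. Given $\mathbf U$ and $x$, after integrating out $F$, the columns of $\mathbf V$ are independent $N(0,\Gamma-aa^\top)$, where
$$\Gamma=I_n+\mathbf U\mathbf U^\top/p',\qquad a=\mathbf Ux/\sqrt{p'}.$$
Since $\Gamma\succeq I+aa^\top$, the number $b=a^\top\Gamma^{-1}a$ is at most $\|a\|^2/(1+\|a\|^2)$. The Kullback–Leibler divergence of one column from $N(0,\Gamma)$ is thus
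$$\tfrac12\big(-b-\log(1-b)\big)\le\frac{b^2}{2(1-b)}\le\tfrac12\|a\|^4.$$
Hence $\mathcal I\le p'\,\mathbb E\|a\|^4/2\le6n^2/p'$. If $n\le c\sqrt{pl}$, then by (7) some admissible instance has success probability at most $0.48/0.99<1/2$. ∎

## Appendix C. Proof of Theorem 4.1 and Corollary 4.1

### C.1 Proof of Theorem 4.1

The sample size ensures $\eta\le\gamma/10^4$, and in particular $m\ge k$.

**Search.** Run Algorithm 1 at every point of an $(\eta/\sqrt k)$-net of $[\theta_0-\gamma/4,\theta_0+\gamma/4]$, from each of $\lceil2ue^u\rceil$ random starts. The number of runs is polynomial. By Lemma A.1 and Proposition 4.1, with probability at least $1-(2T+3)e^{-u}$, some run returns and $E_0$ satisfies (4).

Let $(\theta,v^0)$ be any returning pair. Since $|\theta-\lambda|\le\gamma/2$, all other eigenvalues are at least $\gamma/2$ from $\theta$. Lemma 4.1 then gives
$$|\theta-\lambda|\le130\eta,\qquad\ell(v^0,x)^2\le520\eta/\gamma\le\rho_0^2.\tag{8}$$
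Pass this pair to Algorithm 2.

**One refinement step.** Write $\rho=\rho_i$ and suppose $\ell(v^i,x)\le\rho$. Changing the sign of $v^i$ only changes the sign of $S_i$, so we may assume $\|v^i-x\|\le\rho$. Then
$$x\in S_i\subset S^*:=(K\cup-K)\cap(x+2\rho\mathbb B),\qquad D_i\subset D^*:=S^*-S^*+4\rho Q.$$
The sets $S^*$ and $D^*$ are deterministic. Define
$$G=\sup_{q\in D^*,\,v\in S^*}\big|q^\top\big[(\theta-A_0)-(\lambda-\Sigma)\big]v\big|.$$

Let $v$ be the approximate minimizer in Step 2. Comparison with $x$, whose population residual is zero, gives $|(\lambda-\Sigma)v|_{D_i}\le2G+\rho\eta$. Put $z=v-x$, and let $P$ project onto $\operatorname{span}(x_1,\dots,x_{j-1})$. Since $\|z\|\le2\rho$, we have $z-2Pz\in D_i$. Consequently,
$$\gamma\|v_\perp\|^2\le z^\top|\lambda-\Sigma|z=(z-2Pz)^\top(\lambda-\Sigma)v\le2G+\rho\eta.\tag{9}$$
Since $\|v\|\ge3/4$, we also have $\ell(v^{i+1},x)\le2\|v_\perp\|$.

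**Bounding $G$.** Put $W=\sqrt k\wedge\rho(\sqrt{\delta_x}+\sqrt k)$, so that $W\ge\rho\sqrt k$. We have $S^*\subset\frac32(K_1\cup-K_1)$. Moreover, every element of $S^*-x$ has norm at most $2\rho$ and lies in either the tangent cone or $-K$. These two facts give $w(S^*)\le3W$. It follows that $w(D^*)\le10W$, and we also have $D^*\subset12\rho\mathbb B$.

For an integer $0\le l\le m$, apply Lemma 2.1 to $D^*/(12\rho)$ and $S^*/3$, with $s=(1+l)W^2/\rho^2$ and with both $s'$ and the confidence parameter equal to $k+l$. Together with (8), this gives
$$G\lesssim\sqrt{1+l}\;W/\sqrt m$$
outside an event of probability $e^{-k-l}$. Define
$$\rho_*=\left(\frac k{m\gamma^2}\right)^{1/4}\wedge\frac{\sqrt{\delta_x}+\sqrt k}{\gamma\sqrt m}.$$
For $\rho\ge\rho_*$ we have $W/(\gamma\sqrt m)\le\rho\rho_*$. Thus (9) yields, for an absolute $C_2\ge1$,
$$\ell(v^{i+1},x)^2\le C_2\sqrt{1+l}\;\rho_i\rho_*.\tag{10}$$

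**Induction.** Let $i_*$ be the last index with $\rho_{i_*}\ge4C_2\rho_*$, or $-1$ if there is none. Since $\rho_*\ge m^{-1/2}$, the algorithm runs beyond stage $i_*$. At stage $i\le i_*$, use $l=i_*-i$. The failure probabilities sum to at most $2e^{-k}$. Since $\sqrt{1+l}\le2^l$, inequality (10) gives $\ell(v^{i+1},x)\le\rho_{i+1}$ at all these stages.

At every later stage, $\|v^{i+1}-v^i\|\le2\rho_i$ by construction. The final loss is therefore at most $5\rho_{i_*+1}\le20C_2\rho_*$. As $m\asymp n/\log k$, this proves (5). The total failure probability is at most $(2T+5)e^{-u}\le\alpha$. ∎

### C.2 Proof of Corollary 4.1

Separating positive and negative coefficients writes any unit vector in $\operatorname{span}(x_1,\dots,x_r)$ as a difference of two elements of $K_1$. Hence $Q=K_1-K_1$ is an envelope for every $j\le r$, and $w(Q)^2\le4\delta(K)$. The cone $K$ contains an $r$-dimensional orthant, so $r\le2\delta(K)$. The stated $k$ therefore satisfies (3) with $\alpha/r$ in place of $\alpha$.

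Run the search on an $(\eta/\sqrt k)$-net of all of $[0,1]$, and work on the intersection of the events from C.1 for $j\le r$. In particular, the net point nearest each $\lambda_j$ returns a vector. Let $\hat\theta_1$ be the largest returning point. Recursively, let $\hat\theta_j$ be the largest returning point below $\hat\theta_{j-1}-\gamma/2$.

Suppose $|\hat\theta_{j-1}-\lambda_{j-1}|\le130\eta$. Then
$$\lambda_j-\eta\le\hat\theta_j\le\lambda_{j-1}-\gamma/2+130\eta.$$
For $j=1$, only the first inequality is needed. By Lemma 4.1, some eigenvalue lies within $130\eta$ of $\hat\theta_j$. Since $\eta\le\gamma/10^4$, it must be $\lambda_j$. By induction, (8) holds for every $j\le r$, and Algorithm 2 finishes the proof. ∎

## Appendix D. Proof of Theorem 4.2

Set
$$\beta=\kappa^2/8,\qquad T=\lceil8\beta^{-1}\log(4\sqrt k)\rceil,\qquad u=\log(20T/\alpha).$$
Use $R=\lceil2ue^u\rceil$ starts and $2T+2$ batches of equal size $m$. The candidates are the iterates $v_0,\dots,v_{T-1}$ of all runs. The hypotheses give $4u\le k\le m$ and $\sigma\sqrt k\le\beta/16$, with $\sigma$ as in Lemma A.2.

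The matrix $M=I-B^2$ is positive semidefinite. Its top eigenvector is $x$, with eigenvalue $\mu=1-(\theta_0-\lambda)^2\in[15/16,1]$. The vector projected at step $t$ is $Mv_t+\Delta_t$, where $\Delta_t$ is the noise in Lemma A.2.

Follow the first good start, which is independent of the data. Applying Lemma A.2 conditionally at each step, outside an event of probability $6Te^{-u}$ we have
$$\|\Pi_K\Delta_t\|\le\beta/16,\qquad|x^\top\Delta_t|\le\frac\beta{16}\sqrt{u/k}\qquad\text{for all }t<T.$$
Suppose $e(v_t)>\beta$. Then
$$\|Mv_t\|^2\le\mu\,v_t^\top Mv_t\le\mu(\mu-\beta)\le(\mu-\beta/2)^2.$$
If also $x^\top v_t\ge\frac13\sqrt{u/k}$, then (1) gives
$$x^\top v_{t+1}\ge\frac{\mu-3\beta/16}{\mu-7\beta/16}\,x^\top v_t\ge(1+\beta/4)\,x^\top v_t.$$
Since $(1+\beta/4)^T\ge4\sqrt k$, this cannot happen $T$ times in succession. Some candidate therefore has $e(v_t)\le\beta$.

The candidates are independent of the last pair of batches. By Lemma A.2, all their scores are accurate to within $\beta/16$, outside an event of probability $3RTe^{-k}$. The output then has $e(\hat v)\le2\beta$, and (6) bounds its loss by $\varepsilon$. The total failure probability is at most $(6T+1)e^{-u}+3RTe^{-4u}\le\alpha$. ∎

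## Appendix E. Proof of Theorem 5.1

### E.1 The Two Models

Assume $p=2N+1$, adding an independent coordinate if $p$ is even. Put $\nu=1/400$. For unit vectors $y,f\in\mathbb R^N$, one observation is
$$X=\Big(\sqrt{1+\nu}\,\zeta,\quad Z+(a\xi+b\zeta)y,\quad Z'+(a'\xi+b'\zeta)f\Big).\tag{11}$$
The scalars $\zeta,\xi$ and the vectors $Z,Z'$ are independent and standard Gaussian. We identify $y$ and $f$ with their embeddings in the second and third blocks, and let $e_0$ be the first coordinate vector. The covariances are halved to meet our normalization; we compute before halving.

**Model I** has $a=a'=\sqrt\nu$, $b=0$, and $b'=-\nu/\sqrt{1+\nu}$. In the basis $(e_0,y,f)$, its covariance is
$$(1+\nu)I+\begin{pmatrix}0&0&-\nu\\0&0&\nu\\-\nu&\nu&b'^2\end{pmatrix},$$
and it is the identity on the orthogonal complement. The vector $(e_0+y)/\sqrt2$ has eigenvalue $1+\nu$. Of the other two eigenvalues of this block, one is at least $1+\nu+\sqrt2\nu$ and the other is at most $1+\nu-\sqrt2\nu+\nu^2<1$. Thus $x_2=(e_0+y)/\sqrt2$, with gap at least $\nu$.

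The zero entry linking $e_0$ and $y$ is the source of the difficulty. The known coordinate is connected to $y$ only through the unknown direction $f$.

**Model II** has $a'=b'=0$, $b=\omega/\sqrt{1+\nu}$, and $a=\sqrt{\nu-b^2}$. Its leading eigenvectors are $(e_0\pm y)/\sqrt2$, with eigenvalues $1+\nu\pm\omega$. All other eigenvalues are 1.

### E.2 Posterior Concentration

**Lemma E.1.** In either model, let $y,f$ be independent and uniform on the sphere, with $N\ge C$ and $1\le n\le N$. Put
$$m_y=\frac C{\sqrt N}\Big(1+|b|\sqrt n+\frac{|b'|n}{\sqrt N}\Big),\qquad m_f=C\sqrt{n/N}.$$
There is a $\sigma$-field $\mathcal G$ containing the data, and an event in $\mathcal G$ of probability at least $0.9$, on which
$$\mathbb P(|v^\top y|\ge m_y+t\mid\mathcal G)\le2e^{-Nt^2/4}$$
for every unit $v$ and every $t>0$. The same bound holds for $f$, with $m_f$ in place of $m_y$.

*Proof.* **1. The posterior.** Stack the observations as rows, so that $\zeta,\xi\in\mathbb R^n$. The vector $\zeta$ is observed. Apply an orthogonal transformation of the rows that sends it to $(\|\zeta\|,0,\dots,0)$. This preserves the conditional law of the other Gaussian variables. Let $\mathcal G$ be generated by the data and the first rotated coordinate $\xi_1$.

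The first rows of the second and third blocks are
$$Y_1=Z_1+\mu_1y,\qquad F_1=Z_1'+\mu_2f,$$
where $\mu_1=a\xi_1+b\|\zeta\|$ and $\mu_2=a'\xi_1+b'\|\zeta\|$ are $\mathcal G$-measurable. The remaining rows form a matrix $(\bar Y,\bar F)$ of independent Gaussian rows with covariance $I+hh^\top$, where $h=(ay,a'f)$. The posterior on the product of spheres therefore has density proportional to $e^H$, with
$$H(y,f)=\frac{\|a\bar Yy+a'\bar Ff\|^2}{2(1+a^2+a'^2)}+\mu_1Y_1^\top y+\mu_2F_1^\top f.$$

Let $P$ project onto the row space of $\bar F$. It has rank less than $n$ and is independent of $Z_1'$. Standard Gaussian norm bounds show that, with probability at least $0.9$,
$$\|(\bar Y,\bar F)\|_{op}\le3\sqrt N,\qquad|\xi_1|\le3,\qquad\|\zeta\|\le\sqrt n+3,$$
$$\|Y_1\|\vee\|F_1\|\le2\sqrt N,\qquad\|PF_1\|\le5\sqrt n.$$
On this event, $|\mu_1|\vee|\mu_2|\le2\sqrt{\nu N}$.

**2. Curvature.** Write $z=(y,f)$ and $H(z)=z^\top Jz/2+L^\top z$. Then $\|J\|_{op}\le9\nu N$ and $\|L\|\le6\sqrt\nu N$. A unit speed geodesic has $\|z\|=\sqrt2$ and $\|z''\|\le1$. Along it,
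$$H''\le(1+\sqrt2)\|J\|_{op}+\|L\|\le0.36N.$$
The product of spheres has Ricci curvature $N-2$, so $\mathrm{Ric}-\nabla^2H\succeq N/2$.

By the Bakry–Émery criterion (Bakry et al., 2014), every 1-Lipschitz function has posterior variance at most $2/N$. It deviates from its mean by at least $t$ with probability at most $2e^{-Nt^2/4}$. These bounds remain valid if $L$ is replaced by any vector of smaller norm.

**3. The means.** Replace $L$ by
$$L_s=\big(s\mu_1Y_1,\ \ \mu_2(I-P)F_1+s\mu_2PF_1\big),\qquad0\le s\le1,$$
and let $\mathbb E_s$ denote the resulting expectation. Note that $\|L_s\|\le\|L\|$ and $L_1=L$.

At $s=0$ the measure is invariant under $(y,f)\mapsto(-y,(I-2P)f)$, so $\mathbb E_0y=0$. The derivative of $\mathbb E_sv^\top y$ is the covariance of $v^\top y$ with $\mu_1Y_1^\top y+\mu_2(PF_1)^\top f$. The variance bound and the Cauchy–Schwarz inequality give
$$|\mathbb E_1v^\top y|\le\frac2N\big(|\mu_1|\,\|Y_1\|+|\mu_2|\,\|PF_1\|\big)\le m_y.$$
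Here we used $|\mu_1|\lesssim1+|b|\sqrt n$ and $|\mu_2|\lesssim1+|b'|\sqrt n$.

For $f$, interpolate along $sL$ instead. The measure at $s=0$ is even, so the same argument gives $|\mathbb E_1v^\top f|\le2\|L\|/N\le m_f$. ∎

### E.3 The Oracles

Put $\epsilon_1=\frac1{10}\sqrt{\delta/N}$ and $\epsilon_2=\frac1{10}\sqrt{d/N}$. Both are below $0.18$. In $\mathbb R^N$, define
$$U_y=\operatorname{conv}(\epsilon_1\mathbb B\cup\{\pm y\}),\qquad U_f=\operatorname{conv}(\epsilon_2\mathbb B\cup\{\pm f\}),$$
and let
$$K=\{(t,z,0):t\ge0,\ z\in tU_y\},\qquad Q=[-1,1]\times U_y\times U_f.$$
The cone contains $(e_0\pm y)/\sqrt2$, and $Q$ is an envelope. We have $w(K_1)\le2+\sqrt\delta/10$ and $w(Q)\le3+\sqrt d/5$. Hence $\delta(K)\le\delta$ and $w(Q)^2\le d$.

Define $K^0$ and $Q^0$ in the same way, but without the points $\pm y$ and $\pm f$. Call a query $(t,z,z')$ *revealing* if
$$|z^\top y|\ge\epsilon_1\|z\|>0\qquad\text{or}\qquad|z'^\top f|\ge\epsilon_2\|z'\|>0.$$
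We claim that any other query receives the same answer from $(K,Q)$ as from $(K^0,Q^0)$. For linear maximization over $Q$ this is immediate, with the convention that a zero block is answered by zero.

For the projection, the residual from $K^0$ has the form $(-h,\,h'z/\|z\|,\,z')$ with $h\ge\epsilon_1h'\ge0$. Its middle block is zero if $z=0$. For a query that is not revealing, this residual has non-positive inner product with $(1,\pm y,0)$. It therefore lies in the polar cone of $K$, and Moreau's decomposition shows that the two projections agree.

Suppose $n$ is below the bound in (a) for Model I, or below the bound in (b) for Model II, where we take $d=p$. If $c$ is small and $\delta\ge C$, then $n\le N$, $m_y\le\epsilon_1/2$ and $m_f\le\epsilon_2/2$.

Run the algorithm with the oracles for $(K^0,Q^0)$. Count its output vector, or an orthonormal basis of its output subspace, as additional queries. Given its random bits, all queries are $\mathcal G$-measurable. On the event of Lemma E.1, each is revealing with conditional probability at most $4e^{-\delta/1600}$. A union bound shows that, with probability at least $0.8$, none is revealing. The run with the true oracles is then identical.

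In Model I, this implies that the output has normalized overlap at most $\sqrt{(1+\epsilon_1^2)/2}<0.72$ with $x_2$. Its loss therefore exceeds $1/2$. In Model II, the output projector satisfies $\|\hat Py\|\le\sqrt2\epsilon_1$, whereas the true projector fixes $y$. Its error also exceeds $1/2$. In each model, some fixed pair $(y,f)$ thus has failure probability at least $0.8$. ∎

## Appendix F. Proof of Proposition 5.1

We simulate Model I in the rotated coordinates of Lemma E.1, with $y$ sparse and $f$ uniform. The last $n-1$ rows come from the sparse PCA sample, which has the form $Z+\sqrt{\nu/s}\,\xi\mathbf 1_S^\top$.

**1. Split the coordinates.** Choose a uniform index $i_0$, and assign each other column independently and uniformly to one of two blocks. Assign column $i_0$ to the second block. Fill the unused positions in each block with independent standard Gaussian columns, so that both have $N$ columns.

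Call the split *successful* if $i_0\in S$ and each block receives $s$ other elements of $S$. This has probability
$$\frac{2s+1}N\binom{2s}s4^{-s}\ge\frac1N.$$
For a successful split, the blocks have loadings $\sqrt\nu\,y$ and $\sqrt\nu(f_0+e_{i_0}/\sqrt s)$. Here $y$ and $f_0$ are normalized indicators of $s$-element subsets of $S$, and $f_0\perp e_{i_0}$.

**2. Generate the first row.** Independently draw $\zeta$, $\xi_1$, $Z_1'$ and a uniform unit vector $\tilde f$. Set
$$F_1=Z_1'+(\sqrt\nu\xi_1+b'\|\zeta\|)\tilde f,\qquad\rho=\tilde f^\top F_1/\|F_1\|.$$
With probability at least $0.98$, we have $|\xi_1|\le3$, $|\tilde f^\top Z_1'|\le3$, $\|\zeta\|\le\sqrt n+3$ and $\|F_1\|\ge\sqrt N/2$. In that case,
$$|\rho|\le\frac{8+2\nu\sqrt n}{\sqrt N}\le\frac1{\sqrt s}.$$
Abort the trial if $|\rho|>1/\sqrt s$.

**3. Align the third block.** Multiplying a column by $t\in[-1,1]$ and adding independent Gaussian noise of variance $1-t^2$ multiplies its loading by $t$. Use this to change the loading of the second block of the split to $\sqrt\nu f'$, where
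$$f'=\sqrt{1-\rho^2}\,f_0+\rho e_{i_0}.$$
Apply to each row of that block one uniformly random orthogonal map $O$, subject to $Oe_{i_0}=F_1/\|F_1\|$.

Given $(\zeta,\xi_1,F_1,\rho)$, both $\tilde f$ and $f=Of'$ are uniform among the unit vectors having inner product $\rho$ with $F_1/\|F_1\|$. Therefore $(\zeta,\xi_1,F_1,f)$ and the last $n-1$ rows have the joint law required by Model I.

**4. Complete the sample.** Take $Y_1$ to be pure noise. Omitting its mean $\sqrt\nu\xi_1y$ costs at most $\sqrt\nu\,\mathbb E|\xi_1|/\sqrt{2\pi}<0.02$ in total variation. Undo the rotation of the rows and rescale. For a successful split, the result is within $0.04$ in total variation of a mixture of valid instances, all with $x_2=(e_0+y)/\sqrt2\in K^{(s)}$.

**5. Recover the support.** Given a successful split, the algorithm has loss at most $1/10$ with probability at least $0.46$. Keep the coordinates in the middle block of its output whose modulus exceeds $1/\sqrt{8s}$. Each disagreement with the support of $y$ contributes at least $1/(8s)$ to the squared loss, so there are at most $0.08s$ disagreements.

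Finally, condition on the sparse PCA sample. For a set of samples of probability at least $0.4$, the success probability given a successful split is at least $0.1$. On these samples each independent trial succeeds with probability at least $1/(10N)$. Thus $30N$ trials include a success with overall probability at least $0.4(1-e^{-3})>1/3$. ∎
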